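# The Price of Non-Additivity for Repeated Measures: Exact Sup-Norm Constants and a Threshold for Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

When the regression function for repeated measures is not additive, smooth backfitting estimates its additive projection, and the variance acquires an extra term. We ask whether every estimator must pay this price. We find the exact local asymptotic minimax constant for one component, in the supremum norm on an interior interval. The errors are Gaussian with known covariance, the design density is bounded away from zero and infinity, and the analysis is local to a smooth design and a Lipschitz regression function. The components have Hölder smoothness $\beta>1/2$ and the $k$-variate marginal design densities have smoothness $\rho$.

If $\rho<\beta$, the whole price must be paid, even when the interactions are known. If $\rho>\beta$, exactly the part explained by $k$ covariates at a time can be removed. If $\rho=\beta$, the whole price is paid if and only if the Hölder radius of the densities reaches an explicit value. One estimator can attain the constants for both $\rho<\beta$ and $\rho>\beta$ if and only if the ratio of the two variance factors nowhere exceeds a number $\lambda_\beta$, which is about 109 when $\beta=2$.

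**Keywords:** Adaptation; Additive projection; Control variates; Exact minimax constant; Misspecification; Repeated measures; Smooth backfitting

## 1 Introduction

An additive fit to a regression function that is not additive estimates a projection of that function. We determine how accurately a component of this projection can be estimated from repeated measures.

There are $n$ independent clusters, each with $J$ visits and $D\ge2$ covariates per visit. With the cluster index suppressed,

$$Y_j=m(X_j)+\epsilon_j,\qquad X_j=(X_{1j},\dots,X_{Dj})\in[0,1]^D,\qquad \epsilon\sim\text{Normal}(0,\Sigma).\tag{1}$$

Carroll et al. (2009, Section 2.3) showed that smooth backfitting estimates the $\Sigma^{-1}$-weighted additive projection of $m$, with a larger variance than in an additive model. They call the increase a price for departing from additivity, and note that it also occurs in Lu et al. (2007). We have found no study of whether this price belongs to the method or to the problem.

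One-dimensional rates for additive projections go back to Stone (1985) and Huang (1998), but rates cannot settle a question about variances. The sharp results of Horowitz et al. (2006) and Jirak et al. (2026) assume additivity. Ferrere et al. (2026) compare the smoothness of densities and components, at the level of rates in additive regression. For linear projections, a similar variance term (Buja et al. 2019) can be reduced with unlabeled data (Chakrabortty and Cai 2018). The ideas closest to our variance reduction are the use of known margins by Bickel et al. (1991) and the covariate adjustments of Noack et al. (2021) for regression discontinuity designs.

We show that the price is paid for ignorance of the design. Knowing the interactions does not reduce it. Smoothness of the design can remove it without further data, but only if the design is smoother than the component. Within-cluster correlation matters, because it raises the order of the margins needed for complete removal from $D$ to $D+1$.

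We follow the optimal recovery approach of Korostelev (1993) and Donoho (1994), extended to random designs by Bertin (2004) and Gaïffas (2007). The new difficulty is that the target depends on the design, so the least favourable alternatives move the design and the regression function together.

Section 2 defines the variances involved. Section 3 gives the estimator and the exact constant. Section 4 treats adaptation, Section 5 gives an example, and Section 6 concludes. Proofs are in the appendix.

## 2 The Additive Projection and its Variance

### 2.1 Notation

Let $p$ be the joint density of the $DJ$ covariates, and let $\Sigma^{-1}=(b_{jl})$. Let $\Pi_p$ be the orthogonal projection onto additive functions for the inner product $\langle u,g\rangle_p=E\sum_{j,l}b_{jl}u(X_j)g(X_l)$. Write

$$\Pi_pm=m_0^*+\sum_{e=1}^Dm_e^*(x_e),\qquad \int_0^1m_e^*=0,\qquad r=m-\Pi_pm .$$

Fix $d$. The target is $f=m_d^*$, on a nondegenerate compact interval $I\subset(0,1)$.

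Put $T_j=X_{dj}$, and let $W_j$ contain the other $DJ-1$ covariates of the cluster. Define $R_j=\sum_lb_{jl}r(X_l)$ and $\epsilon_j^*=\sum_lb_{jl}\epsilon_l$. Orthogonality gives

$$E\sum_jg(T_j)R_j=0\quad\text{for all bounded }g.\tag{2}$$

We write $p_j(x,z)$ and $R_j(x,z)$ for the values of $p$ and $R_j$ at $T_j=x$, $W_j=z$. For $s>0$ and $\nu=\lceil s\rceil-1$, let
$$[g]_s=\sup_{t\ne t'}|g^{(\nu)}(t)-g^{(\nu)}(t')|/|t-t'|^{s-\nu}.$$

### 2.2 Assumptions

Fix $\beta>1/2$, positive $\rho,L,M$, a constant $C_0>1$ and an integer $1\le k\le DJ$.

- **B1.** Model (1) holds, $\epsilon$ is independent of the covariates, and $\Sigma$ is known and positive definite. Also $C_0^{-1}\le p\le C_0$ and $|m|\le C_0$.
- **B2.** $[m_e^*]_\beta\le L$ for $e=1,\dots,D$.
- **B3.** Every $k$-variate marginal density of $p$ has $[\cdot]_\rho\le M$ in each argument, the others being fixed.

Let $\mathcal P$ be the class of such pairs $(m,p)$. It imposes no smoothness on $r$. The case $k=2$, $\rho=1$, $\beta=2$ corresponds to the smoothness assumptions A1 and A3 of Carroll et al. (2009).

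A point $(m^\circ,p^\circ)$ is *regular* if $m^\circ$ is Lipschitz, $p^\circ$ is infinitely differentiable, and B1–B3 hold with constants smaller than $C_0,L,M$. Let $\mathcal P_\delta$ consist of the members of $\mathcal P$ within $\delta$ of this point in the supremum norm.

### 2.3 A Sequence of Variances

Define

$$A(x)=\sum_jb_{jj}\int p_j(x,z)\,dz,\qquad V_0(x)=\sum_j\int R_j^2(x,z)p_j(x,z)\,dz,$$

$$V_k(x)=\sum_j\inf_g\int\{R_j(x,z)-g(z)\}^2p_j(x,z)\,dz ,$$

where $g$ ranges over sums of square integrable functions of $k-1$ coordinates of $z$. For $k\ge0$, put

$$v_k=\frac1A+\frac{V_k}{A^2}.$$

Then $V_0\ge V_1\ge\cdots$. We have $V_{D+1}=0$ if $J\ge2$, and $V_D=0$ if $\Sigma$ is diagonal.

**Remark 1.** At interior points, the leading stochastic term of smooth backfitting is
$$\{nhA(x)\}^{-1}\sum_{i,j}K\{(T_{ij}-x)/h\}(R_{ij}+\epsilon_{ij}^*).$$
Its asymptotic variance is $v_0(x)\int K^2/(nh)$, so the price is $V_0/A^2$. Remark 3 of Carroll et al. (2009) conditions on all the $T_j$ at once. The conditioning should be on one $T_j$ at a time, and Section 5 shows that the two expressions differ.

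## 3 Estimating a Component

### 3.1 The Method

Put
$$h=\left\{\frac{2\log n}{(2\beta+1)n}\right\}^{1/(2\beta+1)}.$$
For a compactly supported signed measure $\mu$, let $|\mu|_s=\sup\{\int g\,d\mu:[g]_s\le1\}$. This is finite if $\mu$ annihilates polynomials of degree less than $s$. Let $\delta_0$ be the point mass at zero. Throughout, $S$ ranges over sets of $k-1$ coordinates of $W_j$.

A pair $(K,G)$ is *admissible* if it has the following properties.

- $K$ is smooth and compactly supported, and $K-\delta_0$ annihilates polynomials of degree less than $\beta$.
- $G_j(t,z)=\sum_SG_{jS}(t,z_S)$. Each $G_{jS}$ is smooth and compactly supported, and annihilates polynomials in $t$ of degree less than $\rho$.
- If $\rho<\beta$, all $G_{jS}$ are zero.

Put $|G|=\sum_{j,S}\int|G_{jS}(\cdot,z_S)|_\rho\,dz_S$. Let $M_*=M$ if $\rho=\beta$, and $M_*=0$ otherwise. Fix a countable list of admissible pairs that, for each integer $a$, contains a sup-norm dense subset of those supported in $|t|\le a$. Fix also a smooth, compactly supported probability density $\chi$.

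1. Use the first $n_0=\lceil n/\sqrt{\log n}\rceil$ clusters to fit an additive function $\tilde m$ by generalized least squares. Its centered components $\tilde m_e$ are piecewise polynomials of degree less than $\beta$ on $Q_0=\lceil n_0^{1/(2\beta+1)}\rceil$ equal intervals. For the other $n_1$ clusters, form
$$U_j=\sum_lb_{jl}\{Y_l-\tilde m(X_l)\}+b_{jj}\tilde m_d(T_j).$$

2. Write $t_j=(T_j-x)/h$ and $\mathbb P_x\zeta=(n_1h)^{-1}\sum_{i>n_0}\sum_j\zeta_{ij}$. Put $\hat A=\mathbb P_x\{b_{jj}\chi(t_j)\}$. Let $\hat P_x$ be the polynomial of degree less than $\beta$ that solves
$$\mathbb P_x[\chi(t_j)t_j^a\{U_j-b_{jj}\hat P_x(t_j)\}]=0,\qquad a=0,\dots,\lceil\beta\rceil-1.$$

3. With $\hat\zeta_j=K(t_j)\{U_j-b_{jj}\hat P_x(t_j)\}+G_j(t_j,W_j)$, define
$$\hat f_{K,G}(x)=\hat P_x(0)+\frac{\mathbb P_x\hat\zeta}{\hat A},\qquad \hat c_{K,G}(x)=L|K-\delta_0|_\beta+\frac{M_*|G|+(\mathbb P_x\hat\zeta^2)^{1/2}}{\hat A}.$$

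4. At each $x$, minimize $\hat c_{K,G}(x)$ over the first $N_n$ pairs in the list. Call the minimum $\hat c(x)$ and the corresponding estimate $\hat f(x)$.

Undefined quantities are set to zero. The term $G$ is a control variate. Its local mean is $O(h^\rho)$, and it can cancel part of $KR_j$.

### 3.2 Asymptotic Theory

Evaluate $A,p_j,R_j$ at a regular point and at the location $x$. A *profile* consists of square integrable functions $\phi(t)$ and $w_j(t,z)$, $t\in\mathbb R$. They describe local changes in the target and in the design. The information in a profile is

$$\mathcal I_x(\phi,w)=A\int\Big(\phi-\frac1A\sum_j\int R_jw_j\,dz\Big)^2dt+\sum_j\iint\frac{w_j^2}{p_j}\,dz\,dt .$$

The *margin* $w_{jS}(t,z_S)$ is the integral of $w_j$ over the coordinates of $z$ outside $S$. A profile is *feasible* if $[\phi]_\beta\le L$ and, in addition,

- for $\rho=\beta$, $[w_{jS}(\cdot,z_S)]_\beta\le M$ for all $j,S$ and almost all $z_S$;
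- for $\rho>\beta$, all margins vanish.

Define

$$\omega(x)=\sup\{\phi(0):(\phi,w)\text{ is feasible and }\mathcal I_x(\phi,w)\le1\}.\tag{3}$$

We say that an estimator $\check f$ *attains* a positive function $g$ if, for every $\varepsilon>0$, there is a $\delta>0$ such that

$$\sup_{\mathcal P_\delta}\Pr\Big\{\sup_I|\check f-f|/g>(1+\varepsilon)h^\beta\Big\}\to0 .$$

**Proposition 1.** *Assume B1–B3, and let $N_n\to\infty$ slowly enough, at a rate that does not depend on $(m,p)$. For every $\varepsilon>0$, the band $\hat f\pm h^\beta(\hat c+\varepsilon)$ covers $f$ on $I$ with probability tending to one, uniformly over $\mathcal P$. At every regular point, $\hat f$ attains $\omega$.*

### 3.3 Minimax Efficiency

**Proposition 2.** *At every regular point, and for all $\delta,\varepsilon>0$,*

$$\inf_{\check f}\sup_{\mathcal P_\delta}\Pr\Big\{\sup_I|\check f-f|/\omega>(1-\varepsilon)h^\beta\Big\}\to1 .$$

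*This remains true if $m-m^\circ$ is known to be additive. When $\rho>\beta$, it remains true if all $k$-variate marginal densities are also known.*

To evaluate $\omega$, put $\gamma=\beta/(2\beta+1)$ and

$$\Omega(v)=c_\beta L^{1/(2\beta+1)}v^\gamma,\qquad c_\beta=\max\{\phi(0):[\phi]_\beta\le1,\ \|\phi\|_2\le1\}.$$

Thus $h^\beta\Omega(v)$ is the Korostelev–Donoho risk for white noise of variance $v/n$. Also put

$$M_0(x)=\frac{LA}{A+V_0}\max_{j,S}\sup_{z_S}\Big|\int R_j(x,z)p_j(x,z)\,dz_{-S}\Big| .$$

**Proposition 3.** *At a regular point, the following hold for every $x\in I$.*

*(a) If $\rho<\beta$, then $\omega=\Omega(v_0)$.*

*(b) If $\rho>\beta$, then $\omega=\Omega(v_k)$.*

*(c) If $\rho=\beta$, then $\omega=\Omega(v_0)$ when $M\ge M_0(x)$, and $\Omega(v_k)<\omega<\Omega(v_0)$ when $M<M_0(x)$.*

**Remark 2.** Suppose that $V_0(x)>0$. The additive-model constant $\Omega(1/A)$ is then recovered if and only if $\rho>\beta$ and $V_k(x)=0$. With the smoothness assumed by Carroll et al. (2009), case (a) applies, and the variance factor of smooth backfitting is the one in the minimax constant.

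## 4 When the Smoothness of the Design is Unknown

### 4.1 A Limited Correction

Let $\mathcal P^-$ and $\mathcal P^+$ be the classes with exponents $\rho^-<\beta<\rho^+$, the other constants being the same. Let $\hat f^\pm$ and $\hat c^\pm$ be the corresponding outputs of Section 3.1. Over the pairs used for $\hat f^+$, also minimize

$$L|K-\delta_0|_\beta+\hat A^{-1}\max(\mathbb P_x\hat\zeta^2,\ \mathbb P_xG^2)^{1/2}.$$

Call the minimum $\hat c^*$ and the estimate $\hat f^*$. Note that $\hat c^*\ge\hat c^+$.

Accept smoothness of the design if
$$|\mathbb P_xG|\le h^\beta\{(\mathbb P_xG^2)^{1/2}+\varepsilon_n\}$$
for all $x\in I$ and all these pairs. On rejection, set $\hat f_{\rm ad}=\hat f^-$. On acceptance, let $\hat f_{\rm ad}$ be the point nearest to $\hat f^+$ in the interval $\hat f^*\pm h^\beta(\hat c^*-\hat c^+)$. This is a limited translation rule in the sense of Efron and Morris (1971).

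### 4.2 The Threshold

Put $v_*=v_k$ if $v_0\le2v_k$, and $v_*=v_0^2/\{4(v_0-v_k)\}$ otherwise. Let $\lambda_\beta$ be the unique root in $(2,\infty)$ of

$$2\left\{\frac{\lambda^2}{4(\lambda-1)}\right\}^\gamma=1+\lambda^\gamma.\tag{4}$$

For example, $51<\lambda_1<52$ and $109<\lambda_2<110$.

**Proposition 4.** *Consider a point that is regular for both classes.*

*(a) For suitable $\varepsilon_n\to0$ and $N_n\to\infty$, not depending on the point, $\hat f_{\rm ad}$ attains $\Omega(v_k)$ in $\mathcal P^+$ and $\max\{\Omega(v_0),\,2\Omega(v_*)-\Omega(v_k)\}$ in $\mathcal P^-$.*

*(b) Some estimator attains both $\Omega(v_k)$ in $\mathcal P^+$ and $\Omega(v_0)$ in $\mathcal P^-$ if and only if*

$$\max_{x\in I}\ v_0(x)/v_k(x)\le\lambda_\beta .$$

## 5 An Example

We borrow an interaction and a covariance matrix from the simulations of Carroll et al. (2009), and use a uniform design. Let $D=2$, $J=3$, $d=1$ and $r=3(1-2x_1)(1-2x_2)$. Let $\Sigma$ have unit variances and common correlation 0.9. Then $b_{11}=95/14$, $b_{12}=-45/14$, and

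$$A=3b_{11},\qquad V_0=9b_{11}^2(1-2x)^2+6b_{12}^2,\qquad V_2=6b_{12}^2,\qquad V_3=0.$$

| Margins smoother than the component | Variance relative to an additive model | Value at $x=1/4$ |
|---|---|---|
| None, or univariate only | $4.05+20.36(1-2x)^2$ | 9.13 |
| Bivariate | $4.05$ | 4.05 |
| Trivariate | $1$ | 1 |

The term $V_2$ comes from interactions at the other visits, which enter through $\Sigma^{-1}$. It remains even if every bivariate density is known. It is also present at $x=1/2$, where conditioning on all the $T_j$ would give no price.

For $\beta=2$, all these ratios are below $\lambda_2$, so adaptation costs nothing. With correlation 0.99 and $I=[0.1,0.9]$, the ratio $v_0/v_3$ reaches 162. For $k=3$, no estimator is then optimal in both classes.

## 6 Discussion and Conclusions

The extra variance of an additive fit is the noise incurred in learning how the design varies at the scale of the bandwidth. It can be removed to the extent that smoothness rules out such variation.

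Our results concern the supremum norm in the interior, with $\beta$, $L$ and $\Sigma$ known. The sequences $N_n$ and $\varepsilon_n$ come from a diagonal argument, so the estimators establish the constants but are not tuned for finite samples. Other losses and a misspecified working covariance are not covered.

## Appendix: Proofs and Complements

Constants $C$ may change between lines, and norms without a named measure use Lebesgue measure. Terms $o_P$ and $O_P$ are uniform in $x\in I$ and over the class under discussion. Put $\ell=\log(1/h)$, so that $nh^{2\beta+1}\sim2\ell$, and put $\nu=\lceil\beta\rceil-1$.

### A.1 Three Lemmas

Let $A_e$ be defined like $A$, with $e$ in place of $d$.

**Lemma 1.** *Let $C_0^{-1}\le p\le C_0$, and let $u$ be additive and square integrable. Suppose that, for each $e$, $\langle u,g\rangle_p=\int g\psi_e$ for all functions $g$ of $x_e$ alone, with $\psi_e$ bounded. Then*
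$$\Big\|u-\sum_e\psi_e/A_e\Big\|_\infty\le C\sum_e\|\psi_e\|_1 .$$

*Proof.* Bivariate densities are bounded. Hence, for additive $a=\sum_ea_e$ and a function $g$ of $x_e$,

$$\langle a,g\rangle_p=\int g(A_ea_e+\tau_e),\qquad\|\tau_e\|_\infty\le C\sum_{e'}\|a_{e'}\|_1.\tag{A.1}$$

Put $\Lambda=\sum_e\|\psi_e\|_1$ and $a=u-\sum_e\psi_e/A_e$. Applying (A.1) to $\sum_e\psi_e/A_e$ gives $\langle a,g\rangle_p=\int g\psi_e'$ with $\|\psi_e'\|_\infty\le C\Lambda$.

Decompose $a$ so that $\|a_e\|_2\le\|a\|_2$. Then $\|a\|_2^2\le C\langle a,a\rangle_p\le C\Lambda\|a\|_2$. By (A.1) again, $A_ea_e=\psi_e'-\tau_e$ is bounded by $C\Lambda$. ∎

It follows that $\Pi_p$ is bounded in the supremum norm. Since $\langle r^\circ,g\rangle_{p^\circ}=0$ for additive $g$, it also follows that $\|\Pi_pr^\circ\|_\infty\le C\|p-p^\circ\|_\infty$. The identity $r-r^\circ=(m-m^\circ)-\Pi_p(m-m^\circ)-\Pi_pr^\circ$ gives

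$$\|r-r^\circ\|_\infty\le C\delta\quad\text{on }\mathcal P_\delta.\tag{A.2}$$

Divide $I$ into equal *cells* of length of order $h/\log n$.

**Lemma 2.** *Assume B1. The following hold with either $n$ or $n_1$ clusters.*

*(a) Let $\zeta_x$ be a function of one cluster that vanishes unless $\min_j|T_j-x|\le Ch$, with $|\zeta_x|+h|\partial_x\zeta_x|\le C(1+|\epsilon|)^2$. On any nonrandom union of $Q$ cells,*
$$\Big|\frac1{nh}\sum_i(\zeta_{x,i}-E\zeta_x)\Big|\le h^\beta\Big\{\Big(\frac{\log Q}{\ell}\cdot\frac{E\zeta_x^2}{h}\Big)^{1/2}+o_P(1)\Big\}.$$
*For the whole of $I$, $\log Q/\ell\to1$.*

*(b) Take $Q\le n$ disjoint intervals of length at most $Ch$, and let $1_q$ indicate that some $T_j$ is in the $q$th. Suppose that $|\xi_q|\le C(1+|\epsilon|)(1_q+h)$ and $\operatorname{var}\xi_q\ge h/C$. Then*
$$Z_q=\frac{\sum_i(\xi_{q,i}-E\xi_q)}{(2\ell n\operatorname{var}\xi_q)^{1/2}}\quad\text{satisfies}\quad\max_qZ_q=(\log Q/\ell)^{1/2}+o_P(1).$$

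*Proof.* (a) Truncate at $|\epsilon|\le\log n$. With probability tending to one this changes no observation, and it changes the means by less than any power of $1/n$. By Bernstein's inequality, the left side at a fixed $x$ is at most
$$\{2uE\zeta_x^2/(nh^2)\}^{1/2}+Cu\log^2n/(nh),$$
except with probability $2e^{-u}$. Use this at one point of each cell, with $u=\log Q+\log\log n$.

Increments within a cell have second moment $O(h/\log^2n)$. Taking $u=4\log n$ shows that they contribute $o_P(h^\beta)$ on a grid of mesh $n^{-3}$. The derivative bound covers the remaining points.

(b) We use Proposition 2.1 of Chernozhukov et al. (2017). It concerns independent copies of a centered $Q$-vector whose coordinates $\xi$ have unit variance and satisfy $E|\xi|^3\le B_n$, $E\xi^4\le B_n^2$ and $Ee^{|\xi|/B_n}\le2$. It bounds the error of Gaussian approximation to the normalized sum, over all rectangles, by $C\{B_n^2\log^7(Qn)/n\}^{1/6}$.

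Our standardized variables satisfy these conditions with $B_n=Ch^{-1/2}$, so the error tends to zero. Their correlations are $O(h)$, because bivariate densities are bounded. For the Gaussian vector, the union bound gives the upper estimate. Slepian's comparison with an equicorrelated vector gives the lower one. ∎

At a regular point, define

$$s_x^2(K,G)=A\int K^2+\sum_j\iint(KR_j+G_j)^2p_j,\qquad c_x(K,G)=L|K-\delta_0|_\beta+\frac{M_*|G|+s_x}{A}.$$

Call a feasible profile *nice* if it is smooth, compactly supported, integrates to zero in $t$ for every $z$, and remains feasible when $L$ and $M$ are slightly reduced.

**Lemma 3.** *We have $\omega(x)=\inf c_x(K,G)$, over admissible pairs or over the list. The supremum in (3) is attained, and is approached by nice profiles with $\mathcal I_x<1$. The function $\omega$ is positive and continuous.*

*Proof.* Drop the condition $\int K=1$ from admissibility, which leaves a linear space. On it, define a seminorm and a linear map into a product of $L^2$ spaces by

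$$\mathcal B=L\Big|K-\delta_0\int K\Big|_\beta+\frac{M_*|G|}A,\qquad\Psi=\frac1A\big(A^{1/2}K,\ \{(KR_j+G_j)p_j^{1/2}\}_j\big).$$

Identify a profile with $u=(A^{1/2}a,\{w_jp_j^{-1/2}\}_j)$, where $a=\phi-A^{-1}\sum_j\int R_jw_j\,dz$. Then $\|u\|^2=\mathcal I_x$ and

$$\langle u,\Psi\rangle=\int K\phi+\frac1A\sum_{j,S}\iint G_{jS}w_{jS}.$$

For an admissible pair and a feasible profile with $\|u\|\le1$, this gives $\phi(0)\le\mathcal B+\|\Psi\|=c_x$. Thus $\omega\le\omega':=\inf c_x$.

By homogeneity, $\omega'\int K\le\mathcal B+\|\Psi\|$ on the linear space. Apply the Hahn–Banach theorem to the graph of $\Psi$. It gives a $u$ with $\|u\|\le1$ such that

$$\Big|\omega'\int K-\langle u,\Psi\rangle\Big|\le\mathcal B\quad\text{for all }(K,G).\tag{A.3}$$

Smooth the corresponding profile in $t$ by $\chi_\tau=\chi(\cdot/\tau)/\tau$, and in each coordinate of $z$ by the Neumann heat kernel on $[0,1]$ at time $\tau$. The heat kernel is smooth and doubly stochastic, so this operation commutes with taking margins.

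In (A.3), take $G=0$ and $K=\chi_\tau^{(\nu)}(t-\cdot)-\chi_\tau^{(\nu)}(t'-\cdot)$. Since $\int K=0$ and $|K|_\beta\le|t-t'|^{\beta-\nu}$, the smoothed $\phi$ has seminorm at most $L$.

If $\rho\ge\beta$, next take $K=0$. Let one $G_{jS}$ be the analogous difference of order $\lceil\rho\rceil-1$, multiplied by the heat kernel in $z_S$. This bounds the $\rho$-seminorm of each smoothed margin by $M_*$. When $M_*=0$, the margin is a square integrable polynomial in $t$, and so is zero.

The smoothed profiles are therefore feasible. Hölder balls are closed in $L^2$, so their limit as $\tau\to0$ is feasible too. Letting an admissible $K$ shrink to $\delta_0$ in (A.3) gives $\phi(0)=\omega'$. This proves equality and attainment. The list suffices because $c_x$ is sup-norm continuous on admissible pairs with a common support.

The smoothed profiles have bounded derivatives of all orders. Multiplication by a sufficiently wide smooth cutoff therefore increases the seminorms arbitrarily little, and changes the profile arbitrarily little in $L^2$. The same is true of then subtracting $\chi_a(t)$ times the integral in $t$, for large $a$. Vanishing margins remain zero. A final factor slightly below one gives the required nice profiles.

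Positivity follows by taking $w=0$. Finally, $\|K\|_2\le Cs_x$. Hence small uniform changes in $A,p_j,R_j$ multiply $c_x$ by a factor near one, uniformly in $(K,G)$. This proves continuity. ∎

The case $R_j=0$, $A=1/v$ gives the classical identity

$$\inf_K\{L|K-\delta_0|_\beta+v^{1/2}\|K\|_2\}=\Omega(v).\tag{A.4}$$

### A.2 Proof of Proposition 1

*The pilot.* The squares of an orthonormal basis of the pilot space sum to at most $CQ_0$. The empirical Gram matrix thus differs from the identity by $O_P(Q_0/\sqrt{n_0})$, which is $o_P(1)$ since $\beta>1/2$. At the projection of $m$ onto this space, the empirical score has mean zero and mean square $O(Q_0/n_0)$. That projection is within $CQ_0^{-\beta}$ of $\Pi_pm$ in $L^2$.

The intercept and each component therefore have $L^2$ error $O_P(Q_0^{-\beta})=o_P(h^\beta)$. Their uniform error is $O_P(Q_0^{1/2-\beta})=o_P(1)$. It follows that

$$U_j=b_{jj}f(T_j)+R_j+\epsilon_j^*+\Delta_j(W_j),\qquad\|\Delta_j\|_1=o_P(h^\beta),\quad\|\Delta_j\|_\infty=o_P(1).$$

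By Lemma 2(a), conditionally on the pilot, $\mathbb P_x\{K(t_j)\Delta_j\}=o_P(h^\beta)$ for every smooth, compactly supported $K$.

*A fixed pair.* Write $f(x+ht)=P_x(t)+h^\beta g_x(t)$, where $P_x$ is the Taylor polynomial of degree $\nu$. Then $g_x(0)=0$ and $[g_x]_\beta\le L$. On bounded intervals, the $g_x$ lie in a fixed compact set of continuous functions.

The functions $A$ are equicontinuous by B1 and B3. Lemma 2(a) thus gives
$$\mathbb P_x\{b_{jj}g(t_j)\}=A(x)\int g+o_P(1)$$
for smooth, compactly supported $g$. The left side is a positive functional of $g$, so this also holds uniformly over compact sets of continuous functions with a common compact support.

In particular, $\hat A=A+o_P(1)$. Using also (2) and Lemma 2(a), the coefficients of $\hat P_x-P_x$ are $O_P(h^\beta)$. Since $K$ reproduces polynomials, we obtain

$$\hat f_{K,G}(x)-f(x)=h^\beta\int Kg_x+\frac{\mathbb P_x\zeta}{\hat A}+o_P(h^\beta),\qquad\zeta_j=K(t_j)(R_j+\epsilon_j^*)+G_j.\tag{A.5}$$

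Here $|\int Kg_x|\le L|K-\delta_0|_\beta$. By (2) and B3,

$$|E\mathbb P_x\zeta|=|E\mathbb P_xG|\le Mh^\rho|G|=h^\beta\{M_*|G|+o(1)\}.$$

Define

$$s_{n,x}^2(K,G)=\sum_j\iint\big[b_{jj}K^2+\{KR_j(x+ht,z)+G_j\}^2\big]p_j(x+ht,z)\,dz\,dt .$$

Then $h^{-1}E(\sum_j\zeta_j)^2=s_{n,x}^2+O(h)$. Lemma 2(a) bounds the centered part of $\mathbb P_x\zeta$ by $h^\beta\{s_{n,x}+o_P(1)\}$. It also gives $\mathbb P_x\hat\zeta^2=s_{n,x}^2+o_P(1)$, because $\hat\zeta_j-\zeta_j=K(t_j)o_P(1)$. Therefore

$$|\hat f_{K,G}-f|\le h^\beta\{\hat c_{K,G}+o_P(1)\}.$$

*The list.* These statements hold simultaneously for any fixed number of pairs, uniformly over $\mathcal P$. By a diagonal argument they hold for $N_n\to\infty$ slowly enough. We may also arrange that $h$ times the largest support radius tends to zero. This proves coverage.

By (A.2) and the last step of Lemma 3, on $\mathcal P_\delta$ we have $\hat c_{K,G}=\{1+O(\delta)+o_P(1)\}c_x(K,G)+o_P(1)$, uniformly over the pairs used. Dini's theorem, applied to the minima over initial segments of the list, gives

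$$\hat c=\omega+O(\delta)+o_P(1).\tag{A.6}$$

Thus $\hat f$ attains $\omega$. ∎

### A.3 Proof of Proposition 2

Fix $x^\circ$ in the interior of $I$ and a small $\eta>0$. We write $\kappa$ for quantities that tend uniformly to zero as $n\to\infty$ and then $\eta\to0$.

*Flattening.* Let $\varpi$ move each point of $[0,1]$ a distance $\eta$ towards $x^\circ$, stopping at $x^\circ$. Define $Fg$ by replacing $g^{(\nu)}$ with $g^{(\nu)}\circ\varpi$, keeping the values at 0 of the lower derivatives, and then adding a constant to restore the integral.

The operator $F$ is linear, with $[Fg]_\beta\le[g]_\beta$ and $\|Fg-g\|_\infty\le C\eta^{\beta-\nu}[g]_\beta$. The function $Fg$ is a polynomial of degree at most $\nu$ on $I_\eta=[x^\circ-\eta,x^\circ+\eta]$.

Put $\bar f=Ff^\circ$. If $\rho\ne\beta$, put $\bar p=p^\circ$. If $\rho=\beta$, obtain $\bar p$ by applying $F$ to $p^\circ$ in each of $T_1,\dots,T_J$. This commutes with taking margins. Since $p^\circ$ is smooth, flattening in some variables changes the seminorm in another by $\kappa$. Thus $\bar p$ satisfies B3 strictly for small $\eta$.

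*The alternatives.* Take a family of nice profiles with a common support, common derivative bounds and common slack in the constraints. Place $Q\asymp1/h$ points $x^{(q)}$ in the middle half of $I_\eta$, spaced by a large multiple of $h$. The rescaled supports around them are disjoint *windows*. Assign a profile $(\phi_q,w_q)$ to each window, and set

$$f(x)=\bar f(x)+h^\beta\sum_q\phi_q\Big(\frac{x-x^{(q)}}h\Big),\qquad p=\bar p+h^\beta\sum_{q,j}w_{qj}\Big(\frac{T_j-x^{(q)}}h,W_j\Big),$$

$$m=m^\circ+(f-f^\circ)-\Pi_pr^\circ.\tag{A.7}$$

Then $p$ integrates to one and $m-m^\circ$ is additive. The projection $\Pi_pm$ has $d$th component exactly $f$, and its other components are those at the regular point.

To check $[f]_\beta\le L$, consider two points.

- If both lie in $I_\eta$, only the bumps matter. A single bump satisfies the bound, and the wide spacing handles points in different windows.
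- If neither lies in a window, only $\bar f$ matters.
- Otherwise they are at least $\eta/3$ apart, and the bumps contribute $o(1)$.

For B3, the terms with index $j$ have seminorm $O(h^\beta)$ in every direction except $T_j$. In that direction, their margins have seminorm $O(h^{\beta-\rho})$ if $\rho<\beta$. If $\rho=\beta$, the preceding argument applies to these margins. If $\rho>\beta$, every $k$-variate margin of the perturbation vanishes, either by feasibility or by integration in $t$. By Lemma 1, the alternatives lie in $\mathcal P_\delta$ for small $\eta$ and large $n$.

*Likelihood ratios.* Suppose that $(m',p')$ is obtained from $(m,p)$ by adding profiles $(\phi_q,w_q)$ in a set $\mathcal R$ of windows. Then $m'-m=f'-f-\Pi_{p'}r$.

Apply Lemma 1 to $\Pi_{p'}r$. Here $\psi_e(x)$ is the sum over $j$ of the integral of $R_j(p'-p)$ with $X_{ej}=x$ held fixed. Each $\psi_e$ has $L^1$ norm $O(|\mathcal R|h^{\beta+1})$. Terms in which the rescaled variable is integrated are uniformly of this order. With $t_q=(x_d-x^{(q)})/h$, we obtain

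$$m'-m=h^\beta\sum_{q\in\mathcal R}\Big\{\phi_q(t_q)-\frac{\sum_j\int R_j(x_d,z)w_{qj}(t_q,z)\,dz}{A'(x_d)}\Big\}+O(|\mathcal R|h^{\beta+1}),\tag{A.8}$$

where $A'$ is computed from $p'$.

Now change only window $q$, by a profile of information $\mathcal I>0$ at $x^\circ$. Let $\Delta$ have entries $(m'-m)(X_j)$. The log likelihood ratio for one cluster is

$$\xi_q=\log(p'/p)+\Delta^\top\Sigma^{-1}\epsilon-\tfrac12\Delta^\top\Sigma^{-1}\Delta .$$

In the windows, $A',p_j,R_j$ differ by $\kappa$ from their values at the regular point and $x^\circ$. Products from different visits have expectation $O(h^{2\beta+2})$. By (A.8), $\xi_q$ therefore has variance $h^{2\beta+1}(\mathcal I+\kappa)$ and mean $-h^{2\beta+1}(\mathcal I+\kappa)/2$. The variable $h^{-\beta}\xi_q$ satisfies the conditions of Lemma 2(b), and the likelihood ratio for the sample satisfies

$$\log\mathcal L_q=\ell\{2(\mathcal I+\kappa)^{1/2}Z_q-\mathcal I+\kappa\}.\tag{A.9}$$

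*Conclusion.* Choose a nice profile with $\phi(0)>(1-\varepsilon)\omega(x^\circ)$ and information $\iota\in(0,1)$. Assign it to the windows with independent fair signs. For small $\eta$, an estimator with error at most $(1-\varepsilon)h^\beta\omega$ recovers all the signs, as the signs of $\check f(x^{(q)})-\bar f(x^{(q)})$.

Let $\mathcal L_q$ be the likelihood ratio for reversing sign $q$. A change of measure gives

$$E\Big[1\{\text{all signs are correct}\}\sum_q\mathcal L_q\Big]=\Pr(\text{exactly one sign is wrong})\le1.\tag{A.10}$$

In (A.9) we have $\mathcal I=4\iota$ and $\max_qZ_q=1+o_P(1)$. Since $\sqrt\iota>\iota$, it follows that $\max_q\mathcal L_q\to\infty$ in probability for small $\eta$. By (A.10), the probability of recovering all signs tends to zero. ∎

### A.4 Proof of Proposition 3

Fix $\phi$, and minimize the integrand of $\mathcal I_x$ over $w$ at each $t$. Without constraints, the unique minimizer is

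$$w_j=\phi\,\frac{A}{A+V_0}R_jp_j,\tag{A.11}$$

and the information is $\|\phi\|_2^2/v_0$.

The margins vanish exactly when $w_j/p_j$ is orthogonal in $L^2(p_j)$ to all functions of $k-1$ coordinates. Let $R_j^\perp$ be the projection of $R_j$ onto that orthogonal complement. The constrained minimizer is (A.11) with $R_j^\perp$ and $V_k$, and its information is $\|\phi\|_2^2/v_k$. Rescaling the definition of $c_\beta$ gives the sharp inequality

$$\phi(0)\le c_\beta[\phi]_\beta^{1/(2\beta+1)}\|\phi\|_2^{2\gamma},$$

which proves (a) and (b).

Let $\rho=\beta$. A profile achieving $\Omega(v_0)$ must have $[\phi]_\beta=L$ and satisfy (A.11). It is feasible if and only if $M\ge M_0$. Since (3) is attained, $\omega=\Omega(v_0)$ exactly in that case.

If $M<M_0$, then $R\ne R^\perp$, so $v_k<v_0$. Combine the optimal profiles of (a) and (b) with weights $M/M_0$ and $1-M/M_0$. The result is feasible and has information at most one. Hence $\omega>\Omega(v_k)$. ∎

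### A.5 Proof of Proposition 4

With $y=1/\lambda$, equation (4) becomes $2\{4(1-y)\}^{-\gamma}-1-y^\gamma=0$. The left side is convex and is positive at zero. Since $1+y^\gamma\ge2y^{\gamma/2}$, it is negative at $1/3$ and $1/2$. Thus $\lambda_\beta$ is unique and exceeds 3, and

$$2\Omega(v_*)\le\Omega(v_k)+\Omega(v_0)\iff v_0/v_k\le\lambda_\beta.\tag{A.12}$$

It remains to prove (a) and the necessity in (b).

#### A.5.1 The upper bound

Choose $\varepsilon_n\to0$ and an initial $N_n\to\infty$ so that the test accepts with probability tending to one, uniformly over $\mathcal P^+$. This is possible by Appendix A.2, and remains true if $N_n$ is reduced.

We claim that, for each fixed pair and uniformly over $\mathcal P^-$, acceptance implies

$$|\mathbb P_x\zeta|\le h^\beta\big[\max\{s_{n,x}(K,G),s_{n,x}(0,G)\}+o_P(1)\big].\tag{A.13}$$

If all $G_j$ vanish, this is Lemma 2(a). Otherwise $s_{n,x}(0,G)$ lies between positive constants. Put
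$$\mu(x)=E\mathbb P_xG/\{h^\beta s_{n,x}(0,G)\}.$$
Fix an integer $a$. For $u\in\{0,1/a,\dots,2\}$, let $Q(u)$ count the cells containing a point with $|\mu(x)|\ge u$. When $Q(u)\ge1$, put $\vartheta(u)=\{\log Q(u)/\ell\}^{1/2}$.

Among these points we can select at least $\max\{1,Q(u)/(C\log n)\}$ with disjoint kernel supports. Apply Lemma 2(b) there to $\operatorname{sign}(\mu)\sum_jG_j$. It gives

$$\sup_x\frac{|\mathbb P_xG|}{h^\beta s_{n,x}(0,G)}\ge u+\vartheta(u)-o_P(1).$$

Outside an event of vanishing probability, acceptance thus forces $Q(2)=0$ and $u+\vartheta(u)\le1+o(1)$ at every nonempty level. Where $u\le|\mu(x)|<u+1/a$, Lemma 2(a) gives

$$h^{-\beta}|\mathbb P_x\zeta|\le(u+1/a)s_{n,x}(0,G)+\vartheta(u)s_{n,x}(K,G)+o_P(1).$$

Letting $a\to\infty$ proves (A.13).

The expansions (A.5) and (A.6) did not use the bound on $E\mathbb P_xG$, so they hold in both classes. After reducing $N_n$, acceptance therefore implies $|\hat f^*-f|\le h^\beta\{\hat c^*+o_P(1)\}$ in both classes.

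Smooth, compactly supported functions with a given number of vanishing moments are dense in $L^2(\mathbb R)$. Admissible $G_j$ can thus approximate $-aK(R_j-R_j^\perp)$ for any real $a$. For this limit,

$$\frac{s_x^2(K,G)}{A^2\|K\|_2^2}=v_k+(1-a)^2(v_0-v_k),\qquad\frac{s_x^2(0,G)}{A^2\|K\|_2^2}=a^2(v_0-v_k).$$

Take $a=1$ if $v_0\le2v_k$, and $a=v_0/\{2(v_0-v_k)\}$ otherwise. The larger expression is then $v_*$. By (A.4) and compactness of $I$, we have $\hat c^*\le\Omega(v_*)+O(\delta)+o_P(1)$. Also $\hat c^+=\Omega(v_k)+O(\delta)+o_P(1)$.

In $\mathcal P^-$, the error of $\hat f_{\rm ad}$ is at most $h^\beta\hat c^-$ on rejection and $h^\beta(2\hat c^*-\hat c^+)$ on acceptance, up to $o_P(h^\beta)$.

In $\mathcal P^+$, suppose that $\hat f^+$ is moved downwards. Then $\hat f_{\rm ad}-f\le\hat f^+-f$, and

$$f-\hat f_{\rm ad}=f-\hat f^*-h^\beta(\hat c^*-\hat c^+)\le h^\beta\{\hat c^++o_P(1)\}.$$

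An upward move is symmetric, and no move leaves the error of $\hat f^+$. This proves (a).

#### A.5.2 Necessity

Suppose that $v_0/v_k>\lambda_\beta$ at $x^\circ$. By continuity we may take $x^\circ$ interior to $I$. Evaluate all coefficients there, and put

$$\theta=\frac{v_k}{v_0-v_k}<\frac12,\qquad\alpha=\frac{2\theta}{1+\theta}.$$

By (A.12) and Lemma 3, there is a smooth, compactly supported $\phi$ such that

$$\int\phi=0,\qquad[\phi]_\beta<L,\qquad\|\phi\|_2^2=\iota v_*\ \text{ with }\iota<1,\qquad2\phi(0)>\Omega(v_k)+\Omega(v_0).$$

Choose smooth $L^2$ approximations

$$w_j^{(1)}(z)\approx\frac{AR_j^\perp p_j}{A+V_k},\qquad w_j^{(2)}(z)\approx\frac{A(R_j-R_j^\perp)p_j}{V_0-V_k}.$$

Take $w_j^{(1)}$ with vanishing margins. Take $w_j^{(2)}$ to vanish whenever some $T_l$, $l\ne j$, is in a small fixed neighbourhood of $x^\circ$. The approximation errors are chosen small before $\eta$, and are now included in $\kappa$.

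*Two mixtures.* In construction (A.7), let each window independently be *middle* or *low* with equal probability. The respective profiles are

$$\big((2\alpha-1)\phi,\ 0\big)\qquad\text{and}\qquad\big(-\phi,\ -2\alpha\phi w^{(1)}\big).$$

Call the configuration $\sigma$. The resulting pairs $(m_\sigma,p_\sigma)$ lie in $\mathcal P_\delta^+$. Let $\mathbb Q_0$ be the joint law of $\sigma$ and the data.

For the second mixture $\mathbb Q_1$, put each middle window into a set $\mathcal R$ independently with probability $\pi=h^{1-\theta^2}$. Keep $m_\sigma$, and add $\sum_{q\in\mathcal R}u_q$ to $p_\sigma$, where

$$u_q=2(1-\alpha)h^\beta\sum_j\phi\{(T_j-x^{(q)})/h\}\,w_j^{(2)}(W_j).$$

For small $\eta$, the $u_q$ have disjoint supports. Each integrates to zero.

These laws are close to members of $\mathcal P_\delta^-$. To see this, let
$$a_q=A^\circ(x^{(q)})^{-1}\sum_j\int R_j^\circ(x^{(q)},z)w_j^{(2)}(z)\,dz=1+\kappa.$$
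Use (A.7) with the same density, and with target profile $\{2\alpha-1+2(1-\alpha)a_q\}\phi=(1+\kappa)\phi$ in the windows of $\mathcal R$. This gives a member of $\mathcal P_\delta^-$.

The functions $R_j^\circ$ and $A^\circ$ are Hölder of order at least $1/2$, and their perturbations are $O(h^\beta)$. By (A.8), the regression function of this member differs from $m_\sigma$ by $O(h^{\beta+1/2})$ in those windows, plus $O(|\mathcal R|h^{\beta+1})$ everywhere. The Kullback–Leibler divergence for the sample is thus $O(|\mathcal R|^2h\log n)$. Its mean tends to zero, because $E|\mathcal R|^2=O(h^{-2\theta^2})$.

For a middle window, let $\mathcal L_q^{(1)}$ be the likelihood ratio for making it low, and $\mathcal L_q^{(2)}$ that for adding $u_q$. They satisfy (A.9) with informations $d_1^2$ and $d_2^2$, where

$$d_1^2=\frac{4\alpha^2\iota v_*}{v_k}=4\iota\theta,\qquad d_2^2=\frac{4(1-\alpha)^2\iota v_*}{v_0-v_k}=\iota(1-\theta)^2 .$$

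The two scores have correlation $\kappa$, since $R^\perp$ and $R-R^\perp$ are orthogonal.

*The mixtures cannot be distinguished.* This is the sparse mixture calculation of Ingster (1997) and Donoho and Jin (2004). Condition on $\sigma$ and on which support of a $u_q$, if any, contains each cluster. Under $\mathbb Q_0$, the $\mathcal L_q^{(2)}$ are then independent with mean one. The likelihood ratio of the two laws of $(\sigma,\text{data})$ is the product of $1-\pi+\pi\mathcal L_q^{(2)}$ over middle windows.

Take $s=1/(1-\theta)\in(1,2)$. We have $(\sqrt{1+t}-1)^2\le|t|^s$ for $t\ge-1$. A second-order expansion for one cluster gives $E(\mathcal L_q^{(2)})^s=h^{-s(s-1)d_2^2+\kappa}$. The squared Hellinger distance is therefore at most

$$Ch^{-1}\pi^sh^{-s(s-1)d_2^2+\kappa}=Ch^{\theta(1-\iota)+\kappa}\to0.\tag{A.14}$$

*A consequence of adaptation.* Suppose that $\check f$ attains both constants. Choose $c$ strictly between $-\phi(0)+\Omega(v_k)$ and $\phi(0)-\Omega(v_0)$, and put
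$$H=\{q:\check f(x^{(q)})-\bar f(x^{(q)})>ch^\beta\}.$$
For small approximation errors and small $\eta$, with probability tending to one, $H$ contains no low window under $\mathbb Q_0$ and contains $\mathcal R$ under $\mathbb Q_1$.

In what follows, sums run over middle windows. Change measure as in (A.10), counting the configurations with exactly one error. This gives

$$E_0\Big[1\{H\text{ contains no low window}\}\sum_{q\in H}\mathcal L_q^{(1)}\Big]\le1,\qquad E_1\Big[1\{\mathcal R\subset H\}\sum_{q\notin H}\frac{\pi}{1-\pi}\mathcal L_q^{(2)}\Big]\le1 .$$

Both sums depend only on $\sigma$ and the data. By (A.14), both are $O_P(1)$ under $\mathbb Q_0$. Consequently,

$$\sum_q\min\{\mathcal L_q^{(1)},\pi\mathcal L_q^{(2)}\}=O_P(1)\quad\text{under }\mathbb Q_0.\tag{A.15}$$

*The contradiction.* We have $d_1^2+d_2^2=\iota(1+\theta)^2<(1+\theta)^2$. There is therefore a nonzero $y\in\mathbb R^2$ with

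$$|y-(d_1,0)|<1,\qquad|y-(0,d_2)|<\theta .$$

Also $|y|<d_2+\theta<1$. Given $\sigma$, form disjoint blocks of $\lceil h^{-|y|^2}\rceil$ middle windows. With probability tending to one, the number of blocks is of order $h^{|y|^2-1}$.

Let $\mathbf Z_q\in\mathbb R^2$ contain the two normalized scores. For each fixed unit vector $e$, Lemma 2(b) shows that the maximum of $e^\top\mathbf Z_q$ over a block is $|y|+\kappa+o_P(1)$. Apply this to a fine finite net of directions containing $y/|y|$. The maximizer in that direction then has both its norm and its projection close to $|y|$, so it is close to $y$. By Markov's inequality, at least half the blocks contain such a window, with probability tending to one.

By (A.9), the sum in (A.15) is then at least $h^{-a}$, where $a$ can be made arbitrarily close to

$$1-|y|^2+\min\{2d_1y_1-d_1^2,\ 2d_2y_2-d_2^2-1+\theta^2\}=\min\{1-|y-(d_1,0)|^2,\ \theta^2-|y-(0,d_2)|^2\}.$$

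This is positive, which contradicts (A.15). ∎
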